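\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problemP}{Problem $\mathbf{(P)}$}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Higher-order Herglotz principles for Newton's equation:\\
a stability criterion and an order barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Herglotz problems of any order $n\ge2$ on the half-line whose Lagrangian is the sum of a positive definite quadratic form in $\ddot x,\ldots,x^{(n)}$, a nonnegative potential, and $z/\varepsilon$. The case $n=2$ is De Giorgi's minimum principle for wave equations. We give a necessary and sufficient condition on the form for minimizers to obey an energy bound that is uniform in $\varepsilon$ and in the potential. Under this condition, minimizers converge along subsequences to weak solutions of the defocusing wave equation, in every dimension and for every exponent $p\ge2$. We then prove an order barrier. Whatever $n$ is, no such principle approximates the linear wave equation with error $o(\varepsilon^2)$ for all smooth compactly supported data, and a linearly stable principle of second-order accuracy has error constant greater than $\pi^2/3$. Both bounds are sharp. For every $n\ge3$, a Lagrangian built from Bernoulli polynomials has error $O(\varepsilon^2)$, also for the nonlinear equation with $p\ge3$ while its solution is smooth, and the error constants tend to $\pi^2/3$.
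\end{abstract}


\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the action is the final value of the solution of a differential equation. Santos, Martins and Torres \cite{SMT} introduced its higher-order form,
\begin{equation}
\label{eq:herglotz}
z(b)\longrightarrow\textrm{extr},\qquad
\dot z=L\bigl(t,x,\dot x,\ldots,x^{(n)},z\bigr),\qquad z(a)\ \textrm{given},
\end{equation}
and found the Euler--Lagrange equation and the natural boundary conditions. A geometric theory was developed in \cite{deLeon}. The principle gives a variational description of nonconservative processes. Like Hamilton's principle, however, it usually describes a motion as a critical point of a boundary value problem. One would like to obtain the motion from its initial position and velocity, by minimization.

Two of the examples in \cite{SMT} have the Lagrangian $\ddot x^2+z$. After adding a potential $V$ and a time scale $\varepsilon$, and taking $z(0)=0$, we get
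$$
\dot z=\frac{\varepsilon^2}{2}|\ddot x|^2+V(x)+\frac z\varepsilon,
\qquad
e^{-b/\varepsilon}z(b)=\int_0^b e^{-t/\varepsilon}
\Bigl(\frac{\varepsilon^2}{2}|\ddot x|^2+V(x)\Bigr)dt .
$$
For $b=\infty$ this is a functional of De Giorgi \cite{DeGiorgi}. He conjectured that, when $V$ is the potential energy of a defocusing wave equation, the minimizers with given $x(0)$ and $\dot x(0)$ converge, as $\varepsilon\to0$, to a solution of Newton's equation $\ddot x+V'(x)=0$. Serra and Tilli \cite{ST12} proved this up to subsequences, and Stefanelli \cite{Stefanelli} treated finite $b$. For other equations see \cite{LS,MP,ST16,Elasto}. In these works the Lagrangian has order two in time. The Euler--Lagrange equation of De Giorgi's functional is $\ddot x+V'(x)=2\varepsilon x^{(3)}-\varepsilon^2x^{(4)}$, so the price of minimality is a spurious friction of size $\varepsilon$.

From the point of view of \eqref{eq:herglotz}, De Giorgi's principle is only the first member of a family. In this paper we ask which members work, and how accurate they can be. Let $n\ge2$, and let $\cH$ be a real separable Hilbert space with norm $|\cdot|$.

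\begin{problemP}
Given $\varepsilon>0$ and $x_0,x_1\in\cH$, find the trajectories $x\in H^n_{\rm loc}([0,\infty);\cH)$, with $x(0)=x_0$ and $\dot x(0)=x_1$, that minimize
$$
J_\varepsilon[x]=\frac1\varepsilon\lim_{b\to\infty}e^{-b/\varepsilon}z(b)\in[0,\infty],
$$
where $z(0)=0$ and
\begin{equation}
\label{eq:main}
\dot z=\frac12\sum_{j,k=2}^nK_{jk}\,\varepsilon^{j+k-2}
\bigl\langle x^{(j)},x^{(k)}\bigr\rangle+V(x)+\frac z\varepsilon .
\end{equation}
We always assume that:
\begin{description}
\item[$(H1)$] the real matrix $K$ is symmetric, positive definite and independent of $\varepsilon$, and $\sum_{k}K_{2k}=1$;
\item[$(H2)$] $V:\cH\to[0,\infty]$ is weakly sequentially lower semicontinuous, and $J_\varepsilon$ is finite for some admissible trajectory.
\end{description}
\end{problemP}

The values $\ddot x(0),\ldots,x^{(n-1)}(0)$ are free, so only the Cauchy data of Newton's equation enter the problem. We define the \emph{symbol} of $K$, and its \emph{error constants} $\alpha$ and $\beta$, by
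\begin{equation}
\label{eq:symbol}
P(s)=\sum_{j,k=2}^nK_{jk}\,s^j(1-s)^k=s^2-\alpha s^3-\beta s^4+O(s^5).
\end{equation}
The Euler--Lagrange equation of $(P)$ reads
$\ddot x+V'(x)=\alpha\varepsilon x^{(3)}+\beta\varepsilon^2x^{(4)}+\cdots$;
the last condition in $(H1)$ just makes the mass equal to one. We call $K$ \emph{passive} if
\begin{equation}
\label{eq:passive}
\im P(i\omega)\ge0\qquad\textrm{for all }\omega\ge0 .
\end{equation}
Our results are the following.
\begin{enumerate}
\item Minimizers obey an energy bound, uniform in $V$ and $\varepsilon$, if and only if $K$ is passive. Otherwise there is a smooth bounded potential on the line in which a minimizer accelerates without bound (Theorem~\ref{thm:criterion}).

\item For every passive $K$, the theorem of Serra and Tilli on the defocusing wave equation holds, in all dimensions and for all exponents $p\ge2$ (Theorem~\ref{thm:convergence}). If $p\ge3$, the error is $O(\varepsilon)$ as long as a smooth solution exists (Theorem~\ref{thm:rate}).

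\item For every $K$, either the minimizers diverge exponentially, along a sequence $\varepsilon\to0$, for the linear wave equation with some smooth compactly supported data; or $\alpha>0$; or $\alpha=0$ and $\beta>\pi^2/3$. In no case is the error $o(\varepsilon^2)$ for all such data (Theorem~\ref{thm:barrier}).

\item For every $n\ge3$ there is an explicit passive $K$ for which the error in item 2 is $O(\varepsilon^2)$, and $\beta=\frac{\pi^2}{3}\,\zeta(2n-4)/\zeta(2n-2)$. Hence the order two and the constant $\pi^2/3$ are both sharp (Theorem~\ref{thm:bernoulli}).
\end{enumerate}

Item 3 is an analogue of Dahlquist's barrier for A-stable multistep methods \cite{Dahlquist63}, and we borrow his use of functions with positive real part. The passage from a sign condition on a symbol to a nonlinear energy has precedents in \cite{Dahlquist78,WT}. Estimating minimizers by reparametrizing time is the idea of Serra and Tilli \cite{ST12}, and the comparison with a smooth solution follows the relative energy method, as in \cite{Struwe}. What differs from the multistep setting is that the Euler--Lagrange equation is not an evolution equation: half of its modes are fixed by the condition at infinity. A strip then takes the place of Dahlquist's half-plane, and this is the origin of the number $\pi^2/3$.

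Section~\ref{sec:prelim} collects the known facts that we need. In Section~\ref{sec:main} we derive an energy identity (Section~\ref{sec:energy}) and then prove items 1--4, in this order (Sections~\ref{sec:criterion}--\ref{sec:bernoulli}). Examples are given in Section~\ref{sec:examples}.

Throughout, functions of $t$ are also regarded as functions of $\tau=t/\varepsilon$. A dot means $d/dt$, and $\partial=d/d\tau$. The letters $c$ and $C$ denote positive constants independent of $\varepsilon$. We fix a smooth nondecreasing function $\kappa$ that equals $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$.


\section{Preliminary results}
\label{sec:prelim}

\begin{lemma}[See \cite{SMT}]
\label{lem:SMT}
Let $L$ be smooth and let $x\in C^{2n}([a,b],\R)$ solve \eqref{eq:herglotz}, with some of the values $x^{(l)}(a)$, $x^{(l)}(b)$, $0\le l<n$, prescribed. Put $\lambda(t)=\exp\bigl(-\int_a^t L_z\bigr)$. Then
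$\sum_{k=0}^n(-d/dt)^k\bigl(\lambda L_{x^{(k)}}\bigr)=0$. If $x^{(l)}(a)$ is free, then
$\sum_{k=l+1}^n(-d/dt)^{k-l-1}\bigl(\lambda L_{x^{(k)}}\bigr)=0$ at $t=a$.
\end{lemma}

For \eqref{eq:main} we have $\lambda=e^{-\tau}$, and these conditions become
\begin{gather}
\label{eq:EL}
P(\partial)x+\varepsilon^2V'(x)=0,\\
\label{eq:NBC}
\Theta_l(\partial)x(0)=0,\qquad
\Theta_l(s)=\sum_{k=l+1}^n\sum_{j=2}^nK_{jk}\,s^j(1-s)^{k-l-1},\qquad 2\le l\le n-1 .
\end{gather}
By $(H1)$, the polynomial $P$ has degree $2n$, the polynomial $\Theta_l$ has degree $2n-l-1$, and
\begin{equation}
\label{eq:sym}
P(1-s)=P(s),\qquad P(s)>0\quad\textrm{if }\re s=\tfrac12 .
\end{equation}

\begin{lemma}[Weighted Poincar\'e inequality -- cf. \cite{ST12}]
\label{lem:poincare}
If $u\in H^1_{\rm loc}([0,\infty);\cH)$ and $u(0)=0$, then
$\int_0^\infty e^{-\tau}|u|^2d\tau\le4\int_0^\infty e^{-\tau}|\partial u|^2d\tau$.
\end{lemma}

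Put $v=\dot x$ and $\cK(v,u)=\sum_{j,k}K_{jk}\langle\partial^{j-1}v,\partial^{k-1}u\rangle$. Then
$$
J_\varepsilon[x]=\int_0^\infty e^{-\tau}\Bigl(\frac12\cK(v,v)+V(x)\Bigr)d\tau .
$$
By the direct method, $(P)$ has a solution, which is unique if $V$ is convex. With the notation $S[u]=\sum_{j=0}^{n-1}|\partial^ju|^2$, Lemma~\ref{lem:poincare} gives
\begin{equation}
\label{eq:basic}
\int_0^\infty e^{-\tau}\bigl(V(x)+S[v]\bigr)d\tau\le C\bigl(|x_1|^2+J_\varepsilon[x]\bigr).
\end{equation}

\begin{lemma}[Spectral factorization -- cf. \cite{WT}]
\label{lem:factor}
An even real polynomial in $\omega$ of degree $2m$ that is nonnegative on $\R$ equals $|h(i\omega)|^2$ for some real polynomial $h$ of degree $m$.
\end{lemma}

\begin{definition}[cf. \cite{WT}]
\label{def:forms}
Let $\Phi(s,s')$ be a real symmetric polynomial of total degree at most $2n-1$. Write it as $\sum\Phi_{ij}(s+s')^i(ss')^j$, so that $j\le n-1$. For an $\cH$-valued function $u\in H^{n-1}_{\rm loc}$ we define the distribution
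$\Phi[u]=\sum\Phi_{ij}\,\partial^i|\partial^ju|^2$.
\end{definition}

The map $u\mapsto\Phi[u]$ is continuous from $H^{n-1}_{\rm loc}$ to distributions. If $u$ is smooth and $\Phi=\sum a_{jk}s^js'^k$, then $\Phi[u]=\sum a_{jk}\langle\partial^ju,\partial^ku\rangle$ by Leibniz's rule.


\section{Main results}
\label{sec:main}

We use the polynomials
$$
G(s)=\frac{P(s)}{s}=s+O(s^2),\qquad \Gamma(s,s')=\frac{G(s)+G(s')}{2}.
$$
Thus \eqref{eq:EL} reads $G(\partial)v+\varepsilon V'(x)=0$, passivity means that $\re G\ge0$ on the imaginary axis, and $\Gamma[u]=\langle G(\partial)u,u\rangle$ for smooth $u$.


\subsection{The energy identity}
\label{sec:energy}

The first lemma requires neither passivity nor differentiability of $V$.

\begin{lemma}[DuBois-Reymond identity]
\label{lem:DR}
If $x$ solves $(P)$ and $v=\dot x$, then $\partial\bigl(V(x)\bigr)+\Gamma[v]=0$ in the sense of distributions on $(0,\infty)$.
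\end{lemma}

\begin{proof}
Let $\phi\in C_c^\infty(0,\infty)$ and $g=e^\tau\phi$. For small $|\mu|$, the trajectory $\tau\mapsto x(\tau+\mu g(\tau))$ is admissible. In its functional we take $\tau+\mu g(\tau)$ as the variable of integration. The potential part is then differentiable in $\mu$, with derivative $-\int\phi'\,V(x)\,d\tau$ at $\mu=0$.

The kinetic part takes the form $\int\sum_{j,k=1}^na_{jk}(\mu,\tau)\langle\partial^jx,\partial^kx\rangle\,d\tau$. The coefficients are smooth, and they do not depend on $\mu$ outside a compact subset of $(0,\infty)$. The derivative at $\mu=0$ is therefore a quadratic form in $x$ that is continuous on $H^n_{\rm loc}$. Since $\partial x=\varepsilon v$, for smooth $x$ this form equals
$$
\varepsilon^{-2}\int e^{-\tau}\langle P(\partial)x,g\,\partial x\rangle\,d\tau
=\int\phi\,\langle G(\partial)v,v\rangle\,d\tau .
$$
By density, it always equals the value of $\Gamma[v]$ on $\phi$. By minimality, the two derivatives add up to zero.
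\end{proof}

\begin{lemma}
\label{lem:positive}
Let $K$ be passive. Then
\begin{equation}
\label{eq:strip}
\re G(s)\ge c\,(\re s)\sum_{j=0}^{n-1}|s|^{2j}\qquad\textrm{for }0\le\re s\le\tfrac12 .
\end{equation}
Moreover, there are constants $M,\delta>0$, real polynomials $h,f$ of degree at most $n-1$, and a real symmetric polynomial $\rho$ of degree at most $2n-3$, such that $h(0)=0$, $f(0)^2+\delta=\frac12$, and
\begin{equation}
\label{eq:decomp}
\Gamma=\bigl(1-M(s+s')\bigr)h(s)h(s')
+(s+s')\Bigl(f(s)f(s')+\delta\sum_{j=0}^{n-1}(ss')^j\Bigr)+(s+s')^2\rho(s,s').
\end{equation}
\end{lemma}

\begin{proof}
Write $s=\sigma+i\omega$. By \eqref{eq:sym}, $P$ is a polynomial in $s(1-s)$. Hence, for large $s$,
$$
G(s)=(-1)^nK_{nn}\bigl(s^{2n-1}-ns^{2n-2}\bigr)+O(|s|^{2n-3}).
$$
The leading term of $\re G$, as a polynomial in $\omega$, is thus $K_{nn}\bigl(n-(2n-1)\sigma\bigr)\omega^{2n-2}$. So $\re G\ge c\,\omega^{2n-2}$ for $0\le\sigma\le\frac12$ and large $|\omega|$. On the line $\sigma=\frac12$ we have $\re G=P\re(1/s)>0$, and on the line $\sigma=0$ we have $\re G\ge0$. For small $c$, the harmonic function $\re G-c\sigma$ is therefore nonnegative on the boundary of every sufficiently tall rectangle $[0,\frac12]\times[-r,r]$, and hence inside it. Together with the bound for large $|\omega|$, this gives \eqref{eq:strip}.

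By Lemma~\ref{lem:factor}, $\re G(i\omega)=|h(i\omega)|^2$, where $h$ has degree exactly $n-1$ and $h(0)=0$. The polynomial $\Gamma-h(s)h(s')$ vanishes when $s+s'=0$. It thus equals $(s+s')A(s,s')$, with $A$ symmetric of degree at most $2n-2$. Put $a(\omega)=A(i\omega,-i\omega)$, an even real polynomial. If $h(i\omega_0)=0$, then
$$
\re G(\sigma+i\omega_0)=2\sigma a(\omega_0)+O(\sigma^2).
$$
So $a(\omega_0)>0$ by \eqref{eq:strip}, and $a(0)=\frac12$. Outside any neighbourhood of these zeros, $|h(i\omega)|^2\ge c(1+\omega^2)^{n-1}$. It follows that, for large $M$ and small $\delta$,
$$
a(\omega)+M|h(i\omega)|^2-\delta\sum_{j=0}^{n-1}\omega^{2j}\ge0 .
$$
Write this polynomial as $|f(i\omega)|^2$. Then $A+Mh(s)h(s')-f(s)f(s')-\delta\sum_j(ss')^j$ vanishes when $s+s'=0$, so it has the form $(s+s')\rho$. This is \eqref{eq:decomp}.
\end{proof}

We use \eqref{eq:decomp} as follows. Suppose that $R\ge0$ and $\Psi$ are locally integrable, that $u\in H^{n-1}_{\rm loc}$, and that
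\begin{equation}
\label{eq:balance}
\partial R+\Gamma[u]=\Psi
\end{equation}
on an open interval with left end $0$. Put
\begin{equation}
\label{eq:E}
\cE=R+|f(\partial)u|^2+\delta S[u].
\end{equation}
Then, for every test function $\phi$ on that interval,
\begin{equation}
\label{eq:tested}
\int\Bigl(-\phi'\cE+(\phi+M\phi')|h(\partial)u|^2
+\sum_{i,j}(-1)^i\rho_{ij}\,\phi^{(i+2)}|\partial^ju|^2\Bigr)d\tau=\int\phi\,\Psi\,d\tau .
\end{equation}

In particular, let $\chi(t)$ be the square of a smooth function that vanishes for $t\ge T$, where the interval extends beyond $t=T$. Take $\phi(\tau)=\kappa(\tau)\chi(\varepsilon\tau)$, with $\varepsilon\le\min(1,T)$. Since $|\dot\chi|\le C\sqrt\chi$, for $\tau\ge1$ we have $\phi+M\phi'\ge-C\varepsilon^2$ and $|\phi^{(i+2)}|\le C\varepsilon^2$. Hence
\begin{equation}
\label{eq:slow}
-\int_\varepsilon^T\dot\chi\,\cE\,dt\le-\Lambda+\int\phi\,\Psi\,d\tau+C\varepsilon\int_0^T\cE\,dt .
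\end{equation}
Here $\Lambda$ is the contribution of $0\le\tau\le1$ to the left side of \eqref{eq:tested}. It satisfies $|\Lambda|\le C\int_0^1\cE\,d\tau$.


\subsection{The stability criterion}
\label{sec:criterion}

\begin{theorem}[Stability criterion]
\label{thm:criterion}
For a matrix $K$ satisfying $(H1)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $K$ is passive.
\item[(b)] There is a constant $C$, depending only on $K$, such that every solution of $(P)$, for any $\cH$, $V$, $\varepsilon$, $x_0$, $x_1$ satisfying $(H2)$, obeys
$$
|\dot x(t)|^2+\frac1\varepsilon\int_t^{t+\varepsilon}V(x(t'))\,dt'
\le C\bigl(|x_1|^2+J_\varepsilon[x]\bigr),\qquad t\ge0 .
$$
\item[(c)] If $\cH=\R$, $\varepsilon=1$, and $V$ is smooth and bounded, then every solution of $(P)$ has bounded velocity.
\item[(d)] If $V$ is bounded and weakly continuous, and $x_0,x_1$ are fixed, then the solutions of $(P)$ stay bounded in $H^1(0,1;\cH)$ as $\varepsilon\to0$.
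\end{enumerate}
\end{theorem}

\begin{proof}
Comparison with $x_0+tx_1$ gives $J_\varepsilon[x]\le\sup V$, so (b) implies (c) and (d). In Steps 1 and 2 we assume (a) and prove (b). There we put $E=V(x)+S[v]$, and all constants depend only on $K$.

\emph{Step 1: $\int_0^\infty e^{-\theta\tau}E\,d\tau<\infty$ for every $\theta>0$.}
By \eqref{eq:basic}, this holds for $\theta=1$. Suppose that it holds for some $\theta\in(0,1]$, and put $I(m)=\int_m^\infty e^{-\theta\tau}E\,d\tau$. By truncation, Lemma~\ref{lem:DR} may be tested with $\kappa(\tau-m)e^{-\theta\tau}$. Let $u=\kappa(\cdot-m)v$. Estimating all the terms on $[m,m+1]$ by $Ce^{-\theta\tau}E$, we obtain
$$
\theta\int_{m+1}^\infty e^{-\theta\tau}V(x)\,d\tau
+\sum_{i,j}\Gamma_{ij}\theta^i\int_0^\infty e^{-\theta\tau}|\partial^ju|^2d\tau
\le C\bigl(I(m)-I(m+1)\bigr).
$$
Let $\hat u$ be the Laplace transform of $u$, and let $s=\theta/2+i\omega$. We have $\sum\Gamma_{ij}\theta^i|s|^{2j}=\Gamma(s,\bar s)=\re G(s)$. By Plancherel's theorem and \eqref{eq:strip}, the sum in the last display equals
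$$
\frac1{2\pi}\int_\R\re G(s)\,|\hat u(s)|^2d\omega\ \ge\ c\,\theta\int_0^\infty e^{-\theta\tau}S[u]\,d\tau .
$$
Thus $(1+c\theta)I(m+1)\le I(m)$, with $c\in(0,1]$ independent of $\theta$ and $m$. Since $\log(1+c\theta)>c\theta/2$, the integral is still finite when $\theta$ is replaced by $(1-c/2)\theta$. Iteration proves the claim.

\emph{Step 2: the energy bound.}
Let $\ell(r)=1/(1+e^r)$, so that $|\ell^{(i)}|\le C_i|\ell'|$ for $i\ge1$, and $|\ell'|\le\ell$. We apply \eqref{eq:tested} with $R=V(x)$, $u=v$, $\Psi=0$, and
$$
\phi(\tau)=\kappa(\tau)\,\ell\bigl(\theta(\tau-m)\bigr),\qquad m\ge1 .
$$
This is allowed by Step 1. Let $\theta\le\min(1,1/M)$. For $\tau\ge1$ we have $\phi+M\phi'\ge0$ and $|\phi^{(i+2)}|\le C\theta|\phi'|$. Fix $\theta$ so small that, for $\tau\ge1$, the terms with $\rho_{ij}$ are bounded by $\frac\delta2|\phi'|S[v]$. Then $\int_1^\infty|\phi'|E\,d\tau\le C\int_0^1E\,d\tau$. Since $|\phi'|\ge c$ on $[m,m+1]$, we get from \eqref{eq:basic} that
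\begin{equation}
\label{eq:uniform}
\int_m^{m+1}\bigl(V(x)+S[v]\bigr)d\tau\le C\bigl(|x_1|^2+J_\varepsilon[x]\bigr)\qquad\textrm{for all real }m\ge0 .
\end{equation}
(For $m<1$ this follows directly from \eqref{eq:basic}.) As $|v(m)|^2\le C\int_m^{m+1}S[v]\,d\tau$, (b) follows.

\emph{Step 3: if (a) fails, then (c) fails.}
Let $\varepsilon=1$ and let $\re G(i\omega_0)=-g<0$, with $\omega_0>0$. We choose the motion first and then build the potential. For a large constant $A$, put $r(t)=(A^4+t)^{1/4}$ and
$$
v(t)=A+\kappa(t)\Bigl(r(t)-A+\frac{\cos\omega_0t}{\sqrt{2g}\;r(t)}\Bigr),
\qquad x(t)=\int_0^tv .
$$
Then $v\ge A/2$, $v$ is constant near $t=0$, and $v\sim t^{1/4}$ as $t\to\infty$. Each derivative of $v$ of positive order is bounded, uniformly in $A$.

For $t\ge1$ we expand the product $v\,G(\partial)v$ and find
$$
v\,G(\partial)v=r\dot r+\frac{\re G(i\omega_0)}{4g\,r^2}
+\re\bigl(a_1e^{i\omega_0t}+a_2e^{2i\omega_0t}\bigr)+O(t^{-3/2}).
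$$
Here $a_1$ and $a_2$ are finite linear combinations of nonpositive powers of $A^4+t$. The first two terms cancel, because $r\dot r=1/(4r^2)$. The oscillating term has a bounded primitive, by an integration by parts. Therefore the formula
$$
V(x(t))=V_0-\int_0^tv\,G(\partial)v\,dt',
$$
together with $V=V_0$ on $(-\infty,0]$, defines a smooth bounded function on $\R$. It is nonnegative if $V_0$ is large. Differentiating, we get $V'(x)=-G(\partial)v$ and $V''(x)=-P(\partial)v/v$. Thus $x$ satisfies \eqref{eq:EL}, and $|V''|\le C/A$.

Let $x+y$ be admissible, with the data $(0,A)$ and finite $J_1$. The first variation of $J_1$ at $x$ in the direction $y$ vanishes. Indeed, in the integration by parts the boundary terms at $0$ vanish because $\ddot x=0$ near $0$, and those at infinity vanish by \eqref{eq:basic}. Hence
$$
J_1[x+y]-J_1[x]\ge\frac12\int_0^\infty e^{-t}\Bigl(\cK(\dot y,\dot y)-\frac CA\,y^2\Bigr)dt .
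$$
For large $A$, Lemma~\ref{lem:poincare} shows that the right side is positive unless $y=0$. So $x$ is the unique solution of $(P)$, and its velocity is unbounded.

\emph{Step 4: if (a) fails, then (d) fails.}
Take $V$, $v$ and $A$ from Step 3, and put $a_m=2^{-m}$, $\varepsilon_m=2^{-8m}$. On the space of square summable sequences $(\xi_m)_{m\ge1}$, consider the potential $\sum_ma_m^2V\bigl(\xi_m/(a_m\varepsilon_m)\bigr)$. It is bounded and weakly continuous. Take $x_0=0$ and $x_1=(Aa_m)_m$. Each coordinate of a minimizer solves a scalar problem. For $\varepsilon=\varepsilon_m$, the $m$th of these is a rescaling of the problem of Step 3, so that coordinate has velocity $a_mv(t/\varepsilon_m)\ge c\,2^mt^{1/4}$. Thus (d) fails.
\end{proof}


\subsection{Convergence for nonlinear wave equations}
\label{sec:waves}

Let $d\ge1$, $p\ge2$, $\nu\ge0$, and $F(w)=\nu|w|^p/p$. We take $\cH=L^2(\R^d)$ and
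\begin{equation}
\label{eq:V}
V(w)=\int_{\R^d}\Bigl(\frac12|\nabla w|^2+F(w)\Bigr).
\end{equation}
The domain of $V$ is $X=H^1\cap L^p$ if $\nu>0$, and $X=H^1$ if $\nu=0$. Newton's equation is now
\begin{equation}
\label{eq:NLW}
\ddot w=\Delta w-\nu|w|^{p-2}w,\qquad w(0)=w_0,\quad\dot w(0)=w_1 .
\end{equation}
For $w_0,w_1\in X$, let $w_\varepsilon$ be the unique solution of $(P)$, and let $v_\varepsilon=\dot w_\varepsilon$. Taking first variations, we find
\begin{equation}
\label{eq:ELw}
G(\partial)v_\varepsilon+\varepsilon V'(w_\varepsilon)=0 .
\end{equation}
This equation may be tested with any function in $H^n(0,\infty;L^2)\cap C((0,\infty);X)$ that has compact support in $(0,\infty)$.

\begin{theorem}[De Giorgi's principle at every order]
\label{thm:convergence}
Let $K$ be passive and let $w_0,w_1\in X$. Every sequence $\varepsilon\to0$ has a subsequence along which $w_\varepsilon$ converges, almost everywhere and weakly in $H^1((0,T)\times\R^d)$ for all $T$, to a global weak solution $w$ of \eqref{eq:NLW}. For almost every $t>0$,
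\begin{equation}
\label{eq:energyineq}
\tfrac12|\dot w(t)|^2+V(w(t))\le\tfrac12|w_1|^2+V(w_0).
\end{equation}
\end{theorem}

\begin{proof}
Comparison with $w_0+tw_1$ gives $\limsup J_\varepsilon[w_\varepsilon]\le V(w_0)$. By Theorem~\ref{thm:criterion} and \eqref{eq:uniform}, $v_\varepsilon$ is bounded in $L^\infty(0,\infty;L^2)$ and
\begin{equation}
\label{eq:apriori}
\int_0^T\bigl(V(w_\varepsilon)+S[v_\varepsilon]\bigr)dt\le C(1+T).
\end{equation}
Hence a subsequence converges in the stated sense to some $w$ with $w(0)=w_0$, and $F'(w_\varepsilon)$ converges to $F'(w)$ weakly in $L^{p/(p-1)}((0,T)\times\R^d)$.

We next examine the initial layer. For fixed $\tau$ we have $w_\varepsilon\to w_0$ in $L^2$, so $\liminf V(w_\varepsilon)\ge V(w_0)$. By dominated convergence, $(V(w_0)-V(w_\varepsilon))^+\to0$ in $L^1(e^{-\tau}d\tau)$. The bound on $\limsup J_\varepsilon$ now forces the kinetic part of $J_\varepsilon$ to tend to zero. Using also Lemma~\ref{lem:poincare}, we obtain
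\begin{equation}
\label{eq:layer}
\int_0^1\Bigl(\bigl|V(w_\varepsilon)-V(w_0)\bigr|+S[v_\varepsilon-w_1]\Bigr)d\tau\longrightarrow0 .
\end{equation}

Let $\varphi\in C_c^\infty([0,\infty)\times\R^d)$ be a fixed function of $t$ and of the space variable. We test \eqref{eq:ELw} with $\kappa(\tau)\varphi$. Since $G(0)=0$,
$$
\int_0^\infty\bigl\langle v_\varepsilon-w_1,G(-\partial)(\kappa\varphi)\bigr\rangle\,d\tau
+\int_0^\infty\kappa\,\langle V'(w_\varepsilon),\varphi\rangle\,dt=0 .
$$
In the first integral, the part over $0\le\tau\le1$ tends to zero by \eqref{eq:layer}. For $\tau\ge1$ we have $G(-\partial)\varphi=-\varepsilon\dot\varphi+O(\varepsilon^2)$. In the limit,
$$
\int_0^\infty\bigl(-\langle\dot w,\dot\varphi\rangle+\langle V'(w),\varphi\rangle\bigr)dt=\langle w_1,\varphi(0)\rangle ,
$$
which is the weak form of \eqref{eq:NLW}.

Finally, apply \eqref{eq:slow} with $R=V(w_\varepsilon)$, $u=v_\varepsilon$, $\Psi=0$, and with $\chi$ nonincreasing and equal to $1$ near $0$. Recall that $h(0)=0$ and $f(0)^2+\delta=\frac12$, while $\int_0^1\kappa'=1$ and $\int_0^1\kappa^{(i+2)}=0$. So \eqref{eq:layer} gives $-\Lambda\to\frac12|w_1|^2+V(w_0)$. By \eqref{eq:apriori}, the last term of \eqref{eq:slow} tends to zero, and $f(\partial)v_\varepsilon$ converges to $f(0)\dot w$ weakly in $L^2$. By lower semicontinuity,
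$$
-\int_0^\infty\dot\chi\,\Bigl(\frac12|\dot w|^2+V(w)\Bigr)dt\le\frac12|w_1|^2+V(w_0).
$$
Concentrating $-\dot\chi$ at a Lebesgue point gives \eqref{eq:energyineq}.
\end{proof}

While the solution is smooth, no subsequence is needed and there is a rate.

\begin{theorem}[Rate of convergence]
\label{thm:rate}
Let $K$ be passive, and let $p\ge3$ or $\nu=0$. Suppose that \eqref{eq:NLW} has a solution
$w\in C^{2n}([0,T_*];L^2)\cap C^1([0,T_*];H^1\cap L^\infty)$.
Put $q=2$ if $\alpha=0$ and $K_{2k}=0$ for all $k\ge3$, and put $q=1$ otherwise. Then, for every $T<T_*$,
$$
\|w_\varepsilon-w\|_{H^1((0,T)\times\R^d)}=O(\varepsilon^q)\qquad\textrm{as }\varepsilon\to0 .
$$
\end{theorem}

\begin{proof}
Fix $T'\in(T,T_*)$. Multiplying $w$ by a cutoff in time that equals $1$ on $[0,T']$, we extend it to an admissible trajectory, still called $w$, that solves \eqref{eq:NLW} on $[0,T']$. The original solution satisfies $\Delta w=\ddot w+F'(w)$. Hence, for the extension, both $\ddot w$ and $V'(w)$ are bounded Lipschitz functions of $t\ge0$ with values in $L^2$. Put $y=w_\varepsilon-w$, $u=\dot y$, and
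$$
R_0=V(w_\varepsilon)-V(w)-\langle V'(w),y\rangle,\qquad R=R_0+\tfrac12|y|^2 .
$$
By the uniform convexity of the $p$th power, $R_0\ge\frac12|\nabla y|^2+c\int F(y)$. Let $\cE$ be given by \eqref{eq:E}. It suffices to prove that $\int_0^T\cE\,dt\le C\varepsilon^{2q}$.

\emph{Step 1: the initial layer.}
Let $A^2=\int_0^\infty e^{-\tau}\cK(u,u)\,d\tau$. Since $y(0)=u(0)=0$ and $\partial y=\varepsilon u$, Lemma~\ref{lem:poincare} gives $\int e^{-\tau}S[u]\,d\tau\le CA^2$ and $\int e^{-\tau}|y|^2d\tau\le C\varepsilon^2A^2$. The inequality $J_\varepsilon[w_\varepsilon]\le J_\varepsilon[w]$ reads
\begin{equation}
\label{eq:compare}
\frac{A^2}2+\int_0^\infty e^{-\tau}R_0\,d\tau
\le-\int_0^\infty e^{-\tau}\bigl(\cK(\dot w,u)+\langle V'(w),y\rangle\bigr)d\tau .
\end{equation}
As $\partial^j\dot w=O(\varepsilon^j)$, the right side is at most $C\varepsilon A$.

If $K_{2k}=0$ for $k\ge3$, we can do better. With $a_0=\ddot w(0)$, we have
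$$
\cK(\dot w,u)=\varepsilon\langle a_0,\partial u\rangle+O\bigl(\varepsilon^2(1+\tau)S[u]^{1/2}\bigr),
\qquad V'(w)=-a_0+O(\varepsilon\tau).
$$
Two integrations by parts give $\int e^{-\tau}\varepsilon\,\partial u\,d\tau=\int e^{-\tau}y\,d\tau$. So the terms with $a_0$ cancel, and the right side of \eqref{eq:compare} is at most $C\varepsilon^2A$. In both cases $A\le C\varepsilon^q$, and
\begin{equation}
\label{eq:layer2}
\int_0^1\cE\,d\tau\le C\varepsilon^{2q}.
\end{equation}

\emph{Step 2: the relative energy identity.}
On $[0,T']$ put $r=\varepsilon^{-2}P(\partial)w-\ddot w$. Then $G(\partial)\dot w=\varepsilon(r-V'(w))$, and $|r|\le C\varepsilon^q$ by \eqref{eq:symbol}. By polarization,
$$
\Gamma[u]=\Gamma[v_\varepsilon]-\langle G(\partial)v_\varepsilon,\dot w\rangle-\langle G(\partial)\dot w,u\rangle .
$$
We use Lemma~\ref{lem:DR} for the first term, and \eqref{eq:ELw}, tested with multiples of $\dot w$, for the second. This gives
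$$
\Gamma[u]=-\partial\bigl(V(w_\varepsilon)\bigr)+\varepsilon\langle V'(w_\varepsilon),\dot w\rangle
+\varepsilon\langle V'(w)-r,u\rangle .
$$
On the other hand,
$$
\partial R=\partial\bigl(V(w_\varepsilon)\bigr)-\varepsilon\langle V'(w),\dot w+u\rangle
-\varepsilon\langle V''(w)\dot w,y\rangle+\varepsilon\langle y,u\rangle .
$$
Adding, we see that \eqref{eq:balance} holds for $0<t<T'$, with
$$
\Psi=\varepsilon\int_{\R^d}\bigl(F'(w+y)-F'(w)-F''(w)y\bigr)\dot w+\varepsilon\langle y-r,u\rangle .
$$
Since $w$ and $\dot w$ are bounded, and $p\ge3$ or $\nu=0$, the integrand is at most $C(y^2+F(y))$. Hence $\Psi\le\varepsilon(C_0\cE+C\varepsilon^{2q})$ for some constant $C_0$.

\emph{Step 3: iteration.}
Let $T\le T_1<T_2<T'$. Choose a smooth nonincreasing $\chi_0$ that equals $1$ on $[0,T_1]$ and $0$ on $[T_2,\infty)$. Put $\chi=e^{-(C_0+1)t}\chi_0^2$, so that $-\dot\chi\ge(C_0+1)\chi$. From \eqref{eq:slow} and \eqref{eq:layer2} we get
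$$
\int_0^{T_1}\cE\,dt\le C\varepsilon^{2q}+C\varepsilon\int_0^{T_2}\cE\,dt .
$$
By \eqref{eq:apriori}, $\int_0^{T'}\cE\,dt\le C$. Applying the last inequality $2q$ times, on nested intervals, completes the proof.
\end{proof}

The hypothesis on $w$ holds for data in $C_c^\infty(\R^d)$: for every $T_*$ if $\nu=0$, and before the first singularity if $p$ is an even integer.


\subsection{The order barrier}
\label{sec:barrier}

In this section $\nu=0$, so that \eqref{eq:NLW} is the linear wave equation. We do not assume passivity. Let $\Sigma=\{s\in\mathbb C:0<\re s<1\}$.

\begin{definition}
We say that $K$ is \emph{linearly stable} if $P$ takes no negative real value on $\Sigma$.
\end{definition}

A passive $K$ is linearly stable. Indeed, for $0<\re s\le\frac12$ both factors of $P(s)=sG(s)$ have positive real part by \eqref{eq:strip}, and \eqref{eq:sym} covers the other half of $\Sigma$.

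\begin{theorem}[Order barrier]
\label{thm:barrier}
Let $K$ be any matrix satisfying $(H1)$, of any order $n\ge2$. Let $\nu=0$ and $T>0$, and write $\|\cdot\|$ for the norm of $L^2((0,T)\times\R^d)$.
\begin{enumerate}
\item Suppose that $K$ is not linearly stable. Then there is $c>0$ with the following property. For every nonzero $\psi\in C_c^\infty(\R^d)$, at least one of the data $(w_0,w_1)=(\psi,0)$ and $(w_0,w_1)=(0,\psi)$ gives $\|w_\varepsilon\|\ge e^{c/\varepsilon}$ along a sequence $\varepsilon\to0$.

\item Suppose that $K$ is linearly stable. Then
\begin{equation}
\label{eq:barrier}
\textrm{either}\quad\alpha>0,\qquad\textrm{or}\quad\alpha=0\ \textrm{ and }\ \beta>\frac{\pi^2}{3}.
\end{equation}
Put $q=1$ in the first case and $q=2$ in the second. For all $w_0,w_1\in C_c^\infty(\R^d)$, not both zero, the solution $w$ of the wave equation satisfies
$\liminf_{\varepsilon\to0}\varepsilon^{-q}\|w_\varepsilon-w\|>0$.
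\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.}
For $\mu>0$, consider the scalar problem $(P)$ with $\varepsilon=1$ and $V(x)=\mu x^2/2$. Let $X_0(\tau;\mu)$ and $X_1(\tau;\mu)$ be its solutions with the data $(1,0)$ and $(0,1)$. The Fourier transform in space decouples the quadratic functional $J_\varepsilon$ into such problems. Hence, for almost every $\xi$,
\begin{equation}
\label{eq:fourier}
\hat w_\varepsilon(t,\xi)=\hat w_0(\xi)X_0(\tau;\varepsilon^2|\xi|^2)+\varepsilon\,\hat w_1(\xi)X_1(\tau;\varepsilon^2|\xi|^2).
\end{equation}
The point is to show that the natural boundary conditions cannot suppress a growing mode.

Call $\mu$ \emph{regular} if the $2n$ roots of $P+\mu$ are simple and, for every choice $s_2,\ldots,s_{n-1}$ of $n-2$ distinct roots, $\det\bigl(\Theta_l(s_k)\bigr)_{l,k=2}^{n-1}\ne0$. As $\mu\to\infty$, the roots divided by $(\mu/K_{nn})^{1/(2n)}$ tend to $2n$ distinct points of the unit circle. The degrees of the $\Theta_l$ are consecutive integers. So each determinant, divided by a suitable power of $\mu$, tends to a nonzero multiple of a Vandermonde determinant. Thus large $\mu$ are regular. The product of the discriminant and the squares of all these determinants is symmetric in the roots, so it is a polynomial in $\mu$. Hence all but finitely many $\mu$ are regular.

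Let $\mu>0$ be regular. By \eqref{eq:sym}, exactly $n$ roots $s_1,\ldots,s_n$ have real part less than $\frac12$, and none has real part $\frac12$. By \eqref{eq:EL} and \eqref{eq:basic}, $X_0$ and $X_1$ are linear combinations of $e^{s_1\tau},\ldots,e^{s_n\tau}$. They satisfy \eqref{eq:NBC}, by Lemma~\ref{lem:SMT} applied on $[0,1]$. The two initial conditions and \eqref{eq:NBC} form an $n\times n$ linear system for the coefficients. This system is nonsingular: the real and imaginary parts of a solution of the homogeneous problem have $J_1=0$, by integration by parts, and so vanish. The coefficients therefore depend continuously on $\mu$ near a regular value.

The coefficient of $e^{s_1\tau}$ cannot vanish in both $X_0$ and $X_1$. Otherwise some nontrivial complex combination of $X_0$ and $X_1$ would contain neither $e^{s_1\tau}$ nor $e^{s_n\tau}$. It would then vanish, by \eqref{eq:NBC} and regularity, whereas $X_0$ and $X_1$ are linearly independent.

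Since $K$ is not linearly stable, by \eqref{eq:sym} there is $\mu>0$ for which $P+\mu$ has a root $s_1$ with $0<\re s_1<\frac12$. This property is open in $\mu$, so we may take $\mu$ regular. We obtain $j\in\{0,1\}$, $\sigma>0$ and $0<a<b$ such that, for $a^2\le\mu\le b^2$, the roots are simple, $\re s_1\ge\sigma$, and the coefficient of $e^{s_1\tau}$ in $X_j$ is bounded away from zero. The exponentials are linearly independent on $[0,1]$, uniformly in these $\mu$. Hence $\int_m^{m+1}|X_j|^2d\tau\ge ce^{2\sigma m}$ for all $m\ge0$. Take $w_j=\psi$ and $w_{1-j}=0$. For small $\varepsilon$, \eqref{eq:fourier} gives
$$
\|w_\varepsilon\|^2\ge c\,\varepsilon^3e^{2\sigma T/\varepsilon}\int_{a\le\varepsilon|\xi|\le b}|\hat\psi|^2d\xi .
$$
Suppose that $\|w_\varepsilon\|\le e^{\sigma T/(2\varepsilon)}$ for all small $\varepsilon$. Summing over a geometric sequence of shells, we find that $e^{c|\xi|}\hat\psi\in L^2$ for some $c>0$. Then $\psi$ is real analytic and compactly supported, so $\psi=0$, a contradiction.

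\emph{Part 2.}
By the open mapping theorem, $P$ also omits the value $0$ on $\Sigma$. So the principal square root $Q=\sqrt P$ is holomorphic on $\Sigma$, with $\re Q>0$ and $Q(1-s)=Q(s)$. Consider
$$
\Phi(s)=\frac1{Q(s)}-\frac{\pi}{\sin\pi s}.
$$
Near $s=0$ we have $Q=s\sqrt{P/s^2}$, since the two sides agree for small $s>0$. The poles therefore cancel, and $\Phi$ extends holomorphically to a neighbourhood of $0$, with
\begin{equation}
\label{eq:Phi}
\Phi(s)=\frac\alpha2+\Bigl(\frac\beta2+\frac{3\alpha^2}8-\frac{\pi^2}6\Bigr)s+O(s^2).
\end{equation}
By symmetry, it also extends to a neighbourhood of $1$.

We claim that $\re\Phi>0$ on $\Sigma$. We have $\re(1/Q)>0$ on $\Sigma$. The function $\pi/\sin\pi s$ is continuous and purely imaginary at the boundary points of $\Sigma$ other than $0$ and $1$. So $\liminf\re\Phi\ge0$ at those points, and by continuity also at $0$ and $1$. At infinity, $\Phi\to0$. The minimum principle gives $\re\Phi\ge0$. If equality held at some point of $\Sigma$, then $\Phi$ would vanish identically. This would give $P=\pi^{-2}\sin^2\pi s$, which is not a polynomial. The claim is proved.

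By \eqref{eq:Phi}, $\alpha\ge0$. If $\alpha=0$, then $\Phi(0)=0$ and Hopf's lemma gives $\Phi'(0)>0$, that is, $\beta>\pi^2/3$. This proves \eqref{eq:barrier}.

Finally, \eqref{eq:ELw} and \eqref{eq:symbol} give, in the sense of distributions on $(0,T)\times\R^d$,
\begin{equation}
\label{eq:error}
\bigl(\varepsilon^{-2}P(\varepsilon\partial_t)-\Delta\bigr)(w_\varepsilon-w)
=\alpha\varepsilon\,\partial_t^3w+\beta\varepsilon^2\,\partial_t^4w+O(\varepsilon^3).
\end{equation}
The coefficients of the operator on the left stay bounded as $\varepsilon\to0$. Suppose that $\varepsilon^{-q}\|w_\varepsilon-w\|\to0$ along a sequence. Dividing by $\varepsilon^q$ and using \eqref{eq:barrier}, we get $\partial_t^{q+2}w=0$ on $(0,T)\times\R^d$. But $\hat w=\hat w_0\cos(t|\xi|)+\hat w_1\sin(t|\xi|)/|\xi|$, so this forces $w_0=w_1=0$.
\end{proof}

When $\alpha=0$, it follows from \eqref{eq:error} that every distributional limit $y$ of $\varepsilon^{-2}(w_\varepsilon-w)$ solves $\ddot y-\Delta y=\beta\,\partial_t^4w$. This is the sense in which $\beta$ measures the error.

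For $n=2$, hypothesis $(H1)$ leaves only $K=(1)$, for which $\im P(i\omega)=2\omega^3$ and $\alpha=2$. Theorem~\ref{thm:convergence} then reduces to the convergence theorem of \cite{ST12}, and Theorems~\ref{thm:rate} and \ref{thm:barrier} give its exact rate.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:rate} on $p$ and $w$, the minimizers of De Giorgi's functional converge to $w$ in $H^1((0,T)\times\R^d)$ with error $O(\varepsilon)$. If $\nu=0$ and the data are in $C_c^\infty(\R^d)$ and not both zero, then the error is also at least $c\varepsilon$ for small $\varepsilon$.
\end{corollary}


\subsection{Lagrangians that reach the barrier}
\label{sec:bernoulli}

Let $B_m(s)$ be the Bernoulli polynomials, let $B_m=B_m(0)$, and let $\zeta$ be Riemann's zeta function. For $n\ge2$ put
$$
P_n(s)=\frac{B_{2n}(s)-B_{2n}}{\binom{2n}{2}B_{2n-2}} .
$$

\begin{theorem}[Sharpness of the barrier]
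\label{thm:bernoulli}
For every $n\ge2$, $P_n$ is the symbol of a diagonal matrix $K^{(n)}$ that satisfies $(H1)$. This matrix is passive, with
\begin{equation}
\label{eq:diss}
\im P_n(i\omega)=\frac{\omega^{2n-1}}{(2n-1)|B_{2n-2}|}.
\end{equation}
For $n\ge3$ its error constants are
$$
\alpha=0,\qquad\beta=\beta_n:=\frac{\pi^2}{3}\,\frac{\zeta(2n-4)}{\zeta(2n-2)} .
$$
Thus Theorem~\ref{thm:rate} applies to $K^{(n)}$, $n\ge3$, with $q=2$, and $\pi^2/3$ cannot be replaced by a larger number in \eqref{eq:barrier}.
\end{theorem}

\begin{proof}
The first assertion is the classical sign pattern of Faulhaber's coefficients (see \cite{Knuth}); we include the short argument. Put $Y=s(1-s)$ and, for $n\ge1$, $U_n=(-1)^n(B_{2n}(s)-B_{2n})/(2n)!$. Since $B_{2n}(1-s)=B_{2n}(s)$, we can write $U_n=\sum_{k=1}^na_{n,k}Y^k$, with $a_{n,n}=1/(2n)!$. For $n\ge2$ we have $a_{n,1}=U_n'(0)=0$, because $B_{2n-1}=0$. Moreover, $U_n''+U_{n-1}$ is constant, and
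$$
(Y^k)''=k(k-1)Y^{k-2}-2k(2k-1)Y^{k-1}.
$$
Comparing coefficients, we get
$$
2k(2k-1)\,a_{n,k}=a_{n-1,k-1}+k(k+1)\,a_{n,k+1},\qquad2\le k\le n-1 .
$$
By induction on $n$ and downward induction on $k$, $a_{n,k}>0$ for $2\le k\le n$. As $P_n=s^2+O(s^3)$, we have $P_n=U_n/a_{n,2}$. So $K^{(n)}=\diag(a_{n,k}/a_{n,2})_{k=2}^n$ satisfies $(H1)$ and has symbol $P_n$.

Next we use $B_{2n}(s)=\sum_k\binom{2n}{k}B_{2n-k}s^k$ and
$$
B_{2m}=(-1)^{m+1}\,\frac{2\,(2m)!}{(2\pi)^{2m}}\,\zeta(2m),\qquad m\ge1 .
$$
The only odd term of $B_{2n}(s)$ is $-ns^{2n-1}$. This gives \eqref{eq:diss}, and also $\alpha=0$ for $n\ge3$. For $n\ge3$, the coefficient of $s^4$ gives
$\beta=-\binom{2n}4B_{2n-4}\big/\bigl(\binom{2n}2B_{2n-2}\bigr)=\beta_n$.
Finally, $\beta_n\to\pi^2/3$ as $n\to\infty$.
\end{proof}

\begin{remark}
The barrier concerns Lagrangians of the form \eqref{eq:main}, which use only the values of the potential. It says nothing about Lagrangians that contain the force, such as $|\ddot x+V'(x)|^2$. Also, for the particular potential \eqref{eq:V}, we have shown that passivity is sufficient for convergence and, when $\nu=0$, that linear stability is necessary. We do not decide whether linear stability alone is sufficient.
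\end{remark}


\section{Illustrative examples}
\label{sec:examples}

As before, $Y=s(1-s)$, so that $Y=\omega^2+i\omega$ at $s=i\omega$.

\begin{example}
For $a>0$, consider the third-order problem
$$
\dot z=\frac{\varepsilon^2}2|\ddot x|^2+\frac{a\,\varepsilon^4}2\bigl|x^{(3)}\bigr|^2+V(x)+\frac z\varepsilon .
$$
Here $P=Y^2+aY^3$, $\alpha=2-a$, and $\im P(i\omega)=(2-a)\omega^3+3a\omega^5$. For the linear wave equation the functional is strictly convex for every $a$. Nevertheless, for nonzero data in $C_c^\infty(\R^d)$ there are three regimes. If $a<2$, the error is exactly of order $\varepsilon$. If $a=2$, the matrix is $K^{(3)}$ and the error is exactly of order $\varepsilon^2$, with $\beta=5$. If $a>2$, then \eqref{eq:barrier} fails, and the minimizers diverge for some data.
\end{example}

\begin{example}
Let $K=\diag(1,2,a)$, with $a>0$. Then $\alpha=0$, $\beta=5-a$, and
$$
\im P(i\omega)=(6-4a)\omega^5+4a\omega^7 .
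$$
So $K$ is passive if and only if $a\le\frac32$. The value $a=\frac32$ gives $K^{(4)}$, whose constant $\beta_4=3.5$ is already close to $\pi^2/3=3.289\ldots$ A formal expansion of the Euler--Lagrange equation would instead suggest $a=5$, since the residual is then $O(\varepsilon^3)$. That choice violates \eqref{eq:barrier}. By Theorem~\ref{thm:barrier}, its minimizers for the linear wave equation grow exponentially in $1/\varepsilon$, along a sequence, for some smooth compactly supported data.
\end{example}

The last example shows which part of the error cannot be removed.

\begin{example}
Take $K=K^{(n)}$, $n\ge3$, and the oscillator $V(x)=\Omega^2x^2/2$, $\Omega>0$. The physical modes of \eqref{eq:EL} are $e^{st/\varepsilon}$, where $s=\sigma\pm i\omega$ are the two roots of $P_n(s)=-\varepsilon^2\Omega^2$ near $0$. Near $0$ we have
$$
\im P_n(\sigma+i\omega)=\im P_n(i\omega)+\sigma\omega\bigl(2+O(|s|)\bigr).
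$$
Together with \eqref{eq:diss} and \eqref{eq:symbol}, this gives, as $\varepsilon\to0$,
$$
\frac\sigma\varepsilon\sim-\frac{\varepsilon^{2n-3}\,\Omega^{2n-2}}{2(2n-1)|B_{2n-2}|},
\qquad
\frac\omega\varepsilon=\Omega\Bigl(1-\frac{\beta_n}2\,\varepsilon^2\Omega^2+o(\varepsilon^2)\Bigr).
$$
Raising the order of the Lagrangian thus reduces the spurious friction to any desired power of $\varepsilon$. What remains is a loss of frequency, whose relative size exceeds $(\pi\varepsilon\Omega)^2/6$ for small $\varepsilon$, for every $n\ge3$.
\end{example}


\end{document}
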